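# Gaussian Equivalence for Random Features from a Single Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian equivalence replaces the nonlinear part of a random features matrix by Gaussian noise. Its proofs for general losses rely on independence or short-range dependence. We prove it when the only randomness is one Haar rotation between the data and the weights, which covers right-rotationally invariant designs.

We work under proportional asymptotics, with a Lipschitz activation, bounded spectra, and sample and weight norms bounded below. Every optimization problem with separable Lipschitz losses over delocalized vectors, convex or not, then has the same value in the two models up to $O(n^{-1/9})$. The delocalization constraint can be removed if the weights are also right-rotationally invariant, the loss is convex, and the penalty is symmetric and strongly convex. For centered features the test errors then agree too, even on test points that depend on the training set.

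For odd activations and asymptotically normalized samples, the equivalent noise is correlated through Hadamard powers of the sample Gram matrix, and the result extends to ridge regression with a linear teacher. This proves the equivalence left open in Luo's thesis. It also shows that the singular values of a design, which determine its linear risks, do not determine its random features training error.

## 0 Introduction

Much of what is known precisely about overparameterized nonlinear regression comes from one substitution. Given inputs $X\in\mathbb R^{n\times d}$, weights $F\in\mathbb R^{d\times p}$ and an activation $\sigma$, the random features model fits a linear predictor to $A=\sigma(XF)$. Suppose that $\sigma$ is odd, with normalized Hermite coefficients $\mu_k$, and that $n,p,d$ grow proportionally. For Gaussian $X$ and $F$, one may replace $A$ by

$$\mu_1XF+\mu_*N,\qquad \mu_*^2=\sum_{k\ge3}\mu_k^2, \tag{0.1}$$

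where $N$ is an independent standard Gaussian matrix, without changing the limiting training or test error.

Luo [Luo24] proposes right-rotationally invariant matrices as a model for dependent data and derives the risks of linear regression under them. His last chapter turns to random features. It returns to i.i.d. samples, takes the weights to be right-rotationally invariant, and reduces (0.1) to an unproved $\ell_\infty$ bound. Together, the two parts of that thesis raise a larger question: is there a Gaussian equivalence when neither the samples nor the neurons are independent?

We show that one random rotation is enough. Our results, all under proportional asymptotics, are as follows.

1. **A general equivalence (Theorem 3.8).** Place deterministic data and weights, with bounded spectra and norms bounded below, in Haar-random relative position. Apply a Lipschitz activation, such as ReLU. The nonlinear part of the features can be replaced by a Gaussian matrix with an explicit covariance in every optimization problem with separable Lipschitz losses over delocalized vectors. No convexity or mixing is assumed. For smooth activations, unbounded spectra are handled by conditioning on leading directions. For centered features, first-order algorithms with bounded Lipschitz updates are covered as well.

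2. **Unconstrained training (Theorem 4.2).** For right-rotationally invariant weights, convex Lipschitz losses, and permutation-invariant strongly convex penalties, delocalization holds automatically. The training errors agree. For centered features so do the test errors, whose samples may depend on the training samples.

3. **The corrected substitution (Proposition 4.3, Theorem 4.4).** For such weights, odd $\sigma$, and $\|x_i\|^2/d\to1$ uniformly, the replacement for (0.1) is
$$A^{\mathsf{lin}}=\mu_1XF+\Omega^{1/2}N,\qquad \Omega=\sum_{k\ge3}\mu_k^2K^{\circ k}. \tag{0.2}$$
Here $K_{ij}=x_i^\top x_j/(\|x_i\|\|x_j\|)$, and $\circ$ denotes entrywise products. This also holds for ridge regression with a linear teacher. The case of i.i.d. Gaussian samples is the equivalence sought in [Luo24, Chapter 5].

Section 1 reviews earlier work, and Section 2 shows that (0.1) fails under dependence. Section 3 proves the general equivalence, and Section 4 treats unconstrained training. Three proofs are deferred to the appendix.

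## 1 The i.i.d. theory

### 1.1 The Random Features Model

The substitution (0.1) appears in the ridge analysis of [MM19] and in the replica calculations of [Ger+20], which also consider orthogonal weights. The resulting Gaussian model is analyzed in [DL20]. Hu and Lu [HL20] prove the equivalence for convex problems by exchanging one sample at a time. Montanari and Saeed [MS22] treat nonconvex losses over delocalized parameters. More recent work studies failures of Gaussian equivalence [Wen+25; Yaa+26] and a dynamical version of it [Dyn26]. These works use independent samples.

### 1.2 Dependence and Rotational Invariance

Ridge regression on fixed data with independent neurons is analyzed in [LLC18]. Mallory, Huang and Austern [MHA25] prove universality for logistic regression over delocalized parameters under block dependence, $m$-dependence and certain mixing conditions. A right-rotationally invariant design need not satisfy any of these, since every row is a function of the same rotation.

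For Haar matrices, [Mar21] gives kernel approximations. Speicher and Wendel [SW24] prove a Gaussian equivalence for the limiting spectral distribution of entrywise functions of symmetric orthogonally invariant matrices. They suggest that rotational invariance is its underlying cause. We establish such a principle for optimization problems.

Our proof borrows several tools. Soft minima and continuous interpolation are used for this purpose in [MS22]. Comparison through Stein kernels is developed in [NPV14; LNP15], and Stein's method on the orthogonal group in [CM08]. Testing a matrix on bounded vectors is the viewpoint of action convergence [BS22]. The Hermite series in (0.2) is the dual activation of [DFS16].

The new step is Lemma 3.7. It shows that the Stein kernel of the whole feature matrix concentrates strongly enough to be controlled in all delocalized directions at once. This replaces the exchange of independent samples.

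## 2 When the i.i.d. theory fails

If two Gaussian samples have correlation $\rho$, the nonlinear parts of their features have covariance $\sum_{k\ge3}\mu_k^2\rho^k$. Model (0.1) sets this to zero. The lost information cannot be recovered from the spectrum of $X$.

**Proposition 2.1.** *Let $\sigma$ be odd, Lipschitz and not linear. Let $X$ have independent $\mathsf N(0,\Sigma)$ columns, with $\Sigma_{ij}=\rho^{|i-j|}$ and $0<|\rho|<1$. Put $X'=HX$, with $H$ Haar on $\mathbb O(n)$. Let $F$ be right-rotationally invariant with bounded operator norm and $\|F\|_F^2=p$, and let $y\sim\mathsf N(0,I_n)$. Take $X,H,F,y$ independent, and define*

$$e_n(\lambda)=\mathbb E\min_w\Big\{\tfrac1n\|y-\sigma(XF)w\|^2+\lambda\|w\|^2\Big\}.$$

*Define $e_n'$ likewise from $X'$. Every sequence of proportional dimensions has a subsequence along which $e_n(\lambda)-e_n'(\lambda)$ converges for all $\lambda>0$. The limit is nonzero outside a discrete set.*

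The proof is in Appendix A.3. The two designs have the same singular values and right singular vectors, so the linear risk formulas of [Luo24] do not distinguish them.

## 3 Gaussian equivalence beyond i.i.d.

### 3.1 Preliminaries

**Definition 3.1.** A random matrix $X\in\mathbb R^{n\times d}$ is *right-rotationally invariant* if $XR\overset d=X$ for every $R\in\mathbb O(d)$. Equivalently, $X\overset d=X_0O$ with $O$ Haar and independent of $X_0$.

We condition on $X_0$ throughout. We write $\|\cdot\|$ for the Euclidean and operator norms, and use two standard facts.

First, given $\det O$, Haar measure satisfies a log-Sobolev inequality, and hence a Poincaré inequality, with constant $O(1/d)$. In particular, a function that is $\kappa$-Lipschitz in Frobenius norm has sub-Gaussian fluctuations of scale $C\kappa/\sqrt d$ [Mec19, Theorems 5.16–5.17]. We always condition on the determinant when using this. For $d\ge3$, doing so does not change the law of any pair $(O^\top x,O^\top x')$, so it does not change the means or covariances of feature entries.

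Second, suppose that $n\asymp p$ and that $u^\top Yv$ is centered and sub-Gaussian of scale $\kappa$ for all unit $u,v$. A net argument gives

$$\mathbb P\big(\|Y\|>C\kappa(\sqrt n+t)\big)\le e^{-t^2}. \tag{3.1}$$

### 3.2 Notation and Setup

Fix $B\ge1$ and an integer $r$. The dimensions $n,p,d$ are large and within a factor $B$ of one another. Constants $c,C$ depend only on $B$ and $r$, unless stated otherwise.

* **(A1)** $Z=\sqrt d\,LOM$, where $O$ is Haar on $\mathbb O(d)$. The matrices $L\in\mathbb R^{n\times d}$ and $M\in\mathbb R^{d\times p}$ are deterministic, with $\|L\|,\|M\|\le B$. Put $K=LL^\top$, $G=M^\top M$ and $s_{ij}^2=K_{ii}G_{jj}=\mathbb EZ_{ij}^2$.
* **(A2)** $A_{ij}=f_{ij}(Z_{ij})$, where $f_{ij}$ is $B$-Lipschitz and $|f_{ij}(0)|\le Bn$.
* **(A3)** For each $(i,j)$, either $f_{ij}'$ is $B$-Lipschitz or $s_{ij}\ge1/B$.

One can read $Z$ as a right-rotationally invariant design times fixed weights. One can also read it as a fixed dataset times randomly oriented weights.

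Decompose
$$f_{ij}(z)=m_{ij}+a_{ij}z+g_{ij}(z),\qquad \mathbb Eg_{ij}(Z_{ij})=\mathbb E[Z_{ij}g_{ij}(Z_{ij})]=0 .$$
Then $|a_{ij}|\le B$. If $s_{ij}=0$, the entry is constant and we take $a_{ij}=0$, $g_{ij}=0$.

**Definition 3.2.** The *Gaussian equivalent* of $A$ is
$$A^{\mathsf{eq}}=m+a\circ Z+W,$$
where $W$ is a centered Gaussian matrix, independent of $O$, with the same covariance $\mathcal C$ as $g(Z)$. When several matrices are built from one $O$, their $W$'s are taken jointly Gaussian with the corresponding joint covariance.

### 3.3 Useful Results

Let $\rho_d(z)\propto(1-z^2/d)_+^{(d-3)/2}$ be the density of $\sqrt d\,O_{11}$. Let $Q_k$ be its orthonormal polynomials, and put $P_k(t)=Q_k(\sqrt d\,t)/Q_k(\sqrt d)$. For fixed $k$, as $d\to\infty$, $Q_k$ tends to the normalized Hermite polynomial and $P_k(t)$ tends to $t^k$, coefficientwise.

**Lemma 3.3 (Covariances).** *For unit vectors $x,x',v,v'$,*
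$$\mathbb E\big[Q_k(\sqrt d\,x^\top Ov)\,Q_l(\sqrt d\,x'^\top Ov')\big]=\delta_{kl}P_k(x^\top x')P_k(v^\top v').$$

*Proof.* Let $\pi_k$ be the representation on spherical harmonics of degree $k$, and let $D_k$ be its dimension. Let $\zeta_x$ be the unit zonal harmonic with pole $x$. The addition theorem gives $\langle\zeta_x,\zeta_{x'}\rangle=P_k(x^\top x')$ and $Q_k(\sqrt d\,x^\top Ov)=\sqrt{D_k}\langle\zeta_x,\pi_k(O)\zeta_v\rangle$. The $\pi_k$ are absolutely irreducible and pairwise inequivalent, so Schur orthogonality gives the claim. □

Thus $g(Z)$ is orthogonal to every affine function of $O$. It follows that $A\mapsto A^{\mathsf{eq}}$ is linear and preserves first and second moments. If $K$ and $G$ have unit diagonals and every $f_{ij}$ equals $\sum_kc_kQ_k$, then

$$\mathcal C=\sum_{k\ge2}c_k^2\,P_k(K)\otimes P_k(G), \tag{3.2}$$

with $P_k$ applied entrywise.

Next define
$$\Gamma_{ij,i'j'}=K_{ii'}G_{jj'}-Z_{ij'}Z_{i'j}/d .$$
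Since $\|Z\|\le B^2\sqrt d$, the associated bilinear form satisfies

$$\Gamma[Y,Y']=\mathsf{Tr}(Y^\top KY'G)-\tfrac1d\mathsf{Tr}(Y^\top ZY'^\top Z),\qquad |\Gamma[Y,Y']|\le C\|Y\|_F\|Y'\|_F. \tag{3.3}$$

**Lemma 3.4 (Integration by parts).** *Put $s=s_{ij}$, and suppose that polynomials $g,\tau$ satisfy*
$$g(z)=(1-1/d)\,z\tau(z)-(s^2-z^2/d)\,\tau'(z). \tag{3.4}$$
*Then, for every smooth $\phi$,*
$$\mathbb E[g(Z_{ij})\phi(Z)]=\sum_{i',j'}\mathbb E\big[\tau(Z_{ij})\,\Gamma_{ij,i'j'}\,\partial_{i'j'}\phi(Z)\big].$$

*Proof.* Let $J_{ab}=e_ae_b^\top-e_be_a^\top$, and let $\mathcal D_{ab}$ be differentiation along $Oe^{tJ_{ab}}$. Direct calculation, using $\sum_{a<b}J_{ab}^2=-(d-1)I$, gives
$$\frac1d\sum_{a<b}\mathcal D_{ab}^2Z_{ij}=-(1-1/d)Z_{ij},\qquad \frac1d\sum_{a<b}\mathcal D_{ab}Z_{ij}\,\mathcal D_{ab}Z_{i'j'}=\Gamma_{ij,i'j'}.$$
Hence $g(Z_{ij})=-d^{-1}\sum_{a<b}\mathcal D_{ab}\big(\tau(Z_{ij})\mathcal D_{ab}Z_{ij}\big)$. Each $\mathcal D_{ab}$ is antisymmetric under Haar measure, on either component of $\mathbb O(d)$. □

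**Lemma 3.5 (The Stein equation).** *Let $s=s_{ij}>0$, and let $g$ be a polynomial with $\mathbb Eg(Z_{ij})=0$. Then (3.4) has a polynomial solution. On $[-s\sqrt d,s\sqrt d]$ it has the following properties.*

1. *$\|\tau'\|_\infty\le\|g''\|_\infty/2$.*
2. *If $|g(z)|\le\eta(s+|z|)$, then $\|\tau\|_\infty\le C\eta$.*
3. *If $\mathbb E[Z_{ij}g(Z_{ij})]=0$, then $|\mathbb E\tau(Z_{ij})|\le\|\tau\|_\infty/d$.*

*Proof.* The map $\tau\mapsto g$ raises degrees by exactly one, and its images are centered by Lemma 3.4. Counting dimensions gives existence.

For (1), differentiate (3.4) twice:
$$g''=2\tau'+(1+3/d)z\tau''-(s^2-z^2/d)\tau'''.$$
At a maximum of $\tau'$, whether interior or at an endpoint, the last two terms have a nonnegative sum. So $2\max\tau'\le\|g''\|_\infty$. The same argument applies to $-\tau$.

For (2), rescale to $s=1$ and take $z\ge0$, the other side being symmetric. Integrating (3.4) gives
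$$(1-z^2/d)\rho_d(z)\tau(z)=\int_z^{\sqrt d}g\,\rho_d .$$
For $z\le1$, the prefactor is bounded below and the integral is at most $2\eta$ in absolute value. For $z\ge1$, use $|g(t)|\le2\eta t$ and
$$(1-1/d)\int_z^{\sqrt d}t\rho_d(t)\,dt=(1-z^2/d)\rho_d(z).$$

For (3), Lemma 3.4 with $\phi=Z_{ij}$ gives $\mathbb E[\tau(Z_{ij})(s^2-Z_{ij}^2/d)]=0$. □

A centered $B$-Lipschitz function always satisfies the hypothesis of (2) with $\eta=B$. We will also use Bernstein polynomials on the range of $Z_{ij}$. They converge uniformly and preserve the Lipschitz bounds of a function and of its derivative.

**Lemma 3.6 (Operator norms).** *Let the functions $h_{ij}$ be $C$-Lipschitz, with $\mathbb Eh_{ij}(Z_{ij})=0$ and $|h_{ij}(z)|\le\eta(s_{ij}+|z|)$. Then the covariance of $h(Z)$ has norm at most $C\eta$. Both $h(Z)$ and $h(Z)^{\mathsf{eq}}$ satisfy (3.1) with $\kappa=C\sqrt\eta$.*

*Proof.* By approximation and recentering, assume that the $h_{ij}$ are polynomials, with Stein solutions $\tau_{ij}$. Let $\|Y\|_F=1$ and $S=\langle Y,h(Z)\rangle$. For $\theta\ge0$, Lemmas 3.4 and 3.5 and the bound (3.3) give
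$$\mathbb E[Se^{\theta S}]=\theta\,\mathbb E\big[e^{\theta S}\,\Gamma[Y\circ\tau(Z),Y\circ h'(Z)]\big]\le C\eta\theta\,\mathbb Ee^{\theta S}.$$
Thus $\mathbb Ee^{\theta S}\le e^{C\eta\theta^2}$, and likewise for $-S$. This proves the claims for $h(Z)$.

The linear part of $h_{ij}$ has slope at most $\min(2\eta,C)$ in absolute value, so the same bound applies to it. The covariance of the Gaussian part is dominated by that of $h(Z)$. □

We now come to the main estimate. Suppose that the $f_{ij}$ are polynomials with $|f_{ij}'|\le B$ and $|f_{ij}''|\le b$ on the range of $Z_{ij}$, where $b\ge1$. Let $\tau_{ij}$ solve (3.4) for $g_{ij}$. For fixed $t\in[0,1]$, put
$$T=\tau(Z),\qquad S=a+\sqrt t\,g'(Z),\qquad \Theta_{ij,i'j'}=T_{ij}\,\Gamma_{ij,i'j'}\,S_{i'j'}.$$
The entries of $T$ and $S$ are bounded by $C$ and are $b$-Lipschitz. Applying Lemma 3.4 to $\phi=a_{i'j'}Z_{i'j'}+\sqrt t\,g_{i'j'}(Z_{i'j'})$ gives the exact identity

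$$\mathbb E\Theta=\sqrt t\,\mathcal C. \tag{3.5}$$

Let $\mathcal T$ be the set of tensors whose $(ij,i'j')$ entry has one of the forms
$$u_iv_ju'_{i'}v'_{j'},\qquad \delta_{ii'}u_iv_jv'_{j'},\qquad \delta_{jj'}v_ju_iu'_{i'},$$
with $u,u'\in[-1,1]^n$ and $v,v'\in[-1,1]^p$.

**Lemma 3.7 (Uniform concentration of the Stein kernel).**
$$\mathbb E\sup_{\Lambda\in\mathcal T}\,n^{-2}\,\big|\langle\Theta-\mathbb E\Theta,\Lambda\rangle\big|\le Cb/\sqrt n.$$

*Proof.* By multilinearity, the supremum is attained at sign vectors, of which there are at most $e^{Cn}$ choices. A $Cb/n$-Lipschitz function of $Z$ has sub-Gaussian fluctuations of scale $Cb/n$. The expected maximum of $e^{Cn}$ such fluctuations is at most $Cb/\sqrt n$. It therefore suffices to establish this Lipschitz constant for $n^{-2}\langle\Theta,\Lambda\rangle$, after a truncation in the first case.

*First form.* The quantity is $\Gamma[Y,Y']$, where
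$$Y=n^{-1}\operatorname{diag}(u)\,T\operatorname{diag}(v),\qquad Y'=n^{-1}\operatorname{diag}(u')\,S\operatorname{diag}(v').$$
Lemma 3.5(3) gives $\|\mathbb ET\|_F\le C$. Applying Lemma 3.6 to $(T-\mathbb ET)/b$ then shows that $\|T\|\le Cb\sqrt n$ with probability at least $1-e^{-n}$.

Replace $T$ by its Frobenius projection onto this operator norm ball. The projection is 1-Lipschitz and does not increase $\|T\|_F$. The form is bounded by $C$ both before and after the replacement, which therefore costs at most $Ce^{-n}$.

Now $\|Y\|_F,\|Y'\|_F\le C$ and $\|Y\|\le Cb/\sqrt n$. Both $Y$ and $Y'$ are $b/n$-Lipschitz in $Z$. Change $Z$ by $\Delta$ to another attainable value, one occurrence at a time in (3.3). The changes through $Y$ and $Y'$ contribute at most $Cb\|\Delta\|_F/n$. Each explicit occurrence of $Z$ contributes at most
$$d^{-1}\|Y\|\,\|Y'\|_F\,\|Z\|\,\|\Delta\|_F\le Cb\|\Delta\|_F/n .$$

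*Second form.* Let $Z_i,T_i,S_i$ denote rows, and put $\alpha_i=T_i\circ v$ and $\alpha_i'=S_i\circ v'$. The quantity is
$$n^{-2}\sum_iu_i\Big[K_{ii}\,\alpha_i^\top G\alpha_i'-\tfrac1d(Z_i^\top\alpha_i)(Z_i^\top\alpha_i')\Big].$$
The vectors $Z_i,\alpha_i,\alpha'_i$ have norm at most $C\sqrt n$. So the $i$th bracket is a $Cb\sqrt n$-Lipschitz function of $Z_i$ alone. Cauchy–Schwarz over $i$ gives the constant $Cb/n$.

*Third form.* This is the second form with rows and columns exchanged. □

### 3.4 The Equivalence

Let $\ell_i$ and $\tilde\ell_j$ be 1-Lipschitz functions on $[-1,1]^r\times\mathbb R^r$. Let $R$ be any function with values in $(-\infty,\infty]$ that is bounded below and somewhere finite. Define

$$\Phi(A)=\inf_{U,V}\Big\{\frac1n\sum_{i=1}^n\ell_i\Big(U_i,\frac{(AV)_i}{\sqrt n}\Big)+\frac1n\sum_{j=1}^p\tilde\ell_j\Big(V_j,\frac{(A^\top U)_j}{\sqrt n}\Big)+R(U,V)\Big\}, \tag{3.6}$$

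where the infimum is over $U\in[-1,1]^{n\times r}$ and $V\in[-1,1]^{p\times r}$.

Empirical risk minimization is the case $\tilde\ell=0$, with final layer weights $V/\sqrt n$. The penalty $R$ can encode arbitrary constraints, such as binary weights. The second sum lets the objective involve gradients as well as predictions.

**Theorem 3.8.** *Under (A1)–(A3),*
$$\mathbb E\,\big|\Phi(A)-\Phi(A^{\mathsf{eq}})\big|\le Cn^{-1/9}.$$
*If every $f_{ij}'$ is $B$-Lipschitz, the bound improves to $Cn^{-1/4}\sqrt{\log n}$.*

*Proof.* Cauchy–Schwarz gives

$$|\Phi(A)-\Phi(A')|\le C\|A-A'\|/\sqrt n. \tag{3.7}$$

By Lemma 3.6, $\|\mathcal C\|\le C$. Haar and Gaussian concentration then show that, given $\det O$, both $\Phi(A)$ and $\Phi(A^{\mathsf{eq}})$ have standard deviation at most $C/\sqrt n$. It remains to compare their means.

Suppose first that all $f_{ij}'$ are $b$-Lipschitz, with $1\le b\le Cn^{1/4}$. Uniform approximation of the $f_{ij}$ approximates both $A$ and $A^{\mathsf{eq}}$ in $L^2$. We may therefore assume that the $f_{ij}$ are polynomials.

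*Step 1: smoothing the minimum.* Partition the parameter cube into cells of side at most $n^{-3}$, using at most $e^{Cn\log n}$ cells. On each cell, evaluate the losses at the center and replace $R$ by its infimum. The expected error is $O(n^{-1})$ in either model, since the expected matrix norms are at most $Cn^2$.

Fix $\beta\ge1$. Mollify the losses in their second argument at scale $1/\beta$. This changes them by $O(1/\beta)$ and bounds their second derivatives in that argument by $C\beta$. Let $H_\omega(A)$ be the resulting objective on cell $\omega$, discard the cells where it is infinite, and set
$$\Psi(A)=-\frac1{\beta n}\log\sum_\omega e^{-\beta nH_\omega(A)}.$$
In both models, $\mathbb E|\Psi-\Phi|\le C\log n/\beta$.

*Step 2: the Hessian.* Writing $\langle\cdot\rangle_\omega$ for the Gibbs average,
$$\nabla^2\Psi=\langle\nabla^2H\rangle_\omega-\beta n\big(\langle\nabla H\otimes\nabla H\rangle_\omega-\langle\nabla H\rangle_\omega\otimes\langle\nabla H\rangle_\omega\big).$$
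Each $\nabla H_\omega$ is a sum of $2r$ matrices $n^{-3/2}uv^\top$ with $\|u\|_\infty,\|v\|_\infty\le1$. Each $\nabla^2H_\omega$ is $C\beta n^{-2}$ times a sum of $2r^2$ tensors of the second and third forms in $\mathcal T$. Hence, at every point, $\nabla^2\Psi$ lies in $C\beta n^{-2}$ times the convex hull of $\mathcal T$.

*Step 3: interpolation.* Put
$$A_t=m+a\circ Z+\sqrt t\,g(Z)+\sqrt{1-t}\,W.$$
Differentiate $\mathbb E\Psi(A_t)$. Apply Lemma 3.4 to the terms containing $g$, and Gaussian integration by parts to those containing $W$. With (3.5), this gives
$$\frac{d}{dt}\mathbb E\Psi(A_t)=\frac{\mathbb E\langle\Theta,\nabla^2\Psi(A_t)\rangle}{2\sqrt t}-\frac{\mathbb E\langle\mathcal C,\nabla^2\Psi(A_t)\rangle}{2}=\frac{\mathbb E\langle\Theta-\mathbb E\Theta,\nabla^2\Psi(A_t)\rangle}{2\sqrt t}.$$
The Hessian depends on $O$, but Lemma 3.7 is uniform over all its possible values. Integrating in $t$ yields
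$$|\mathbb E\Psi(A)-\mathbb E\Psi(A^{\mathsf{eq}})|\le C\beta b/\sqrt n.$$
Taking $\beta=n^{1/4}\sqrt{\log n/b}$, we obtain

$$\mathbb E|\Phi(A)-\Phi(A^{\mathsf{eq}})|\le Cn^{-1/4}\sqrt{b\log n}. \tag{3.8}$$

This proves the second claim.

*Step 4: Lipschitz activations.* For entries with $s_{ij}\ge1/B$, mollify $f_{ij}$ at scale $\eta$ and add a constant to restore its mean. The remainder is centered, $C$-Lipschitz, and bounded by $C\eta s_{ij}$. By Lemma 3.6 and (3.7), discarding it costs $C\sqrt\eta$ in either model. Apply (3.8) with $b=C/\eta$, and take $\eta=n^{-1/4}$. The total error is at most $Cn^{-1/8}\sqrt{\log n}\le Cn^{-1/9}$. □

**Remark 1.** By rescaling, replacing the cubes by $[-\kappa,\kappa]$ multiplies the bound by $\kappa$. So does using $\kappa$-Lipschitz losses. Some delocalization is necessary: a predictor supported on one neuron sees the non-Gaussian law of that neuron.

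### 3.5 Labels, Spikes and Algorithms

Labels usually depend on $X$, and equicorrelated designs violate the spectral bound. Conditioning handles both, because the functions $f_{ij}$ may vary between entries.

**Corollary 3.9.** *Let $X=X_0O$ have row norms at most $B\sqrt d$, and let $F$ be deterministic with column norms at most $B$. Let $\sigma$ be $B$-Lipschitz with $|\sigma(0)|\le B$. Let $\mathcal S,\mathcal S'$ be subspaces of dimension at most $d/4$, not depending on $O$, such that*
$$\|X_0P_{\mathcal S^\perp}\|\le B\sqrt d,\qquad \|P_{\mathcal S'^\perp}F\|\le B.$$
*Let $\mathcal F$ be generated by $X_0$, the restrictions $O^\top|_{\mathcal S}$ and $O|_{\mathcal S'}$, and any independent noise.*

*Given $\mathcal F$, the matrix $A=\sigma(XF)$ satisfies (A1) and (A2), with a larger constant. Whenever (A3) holds, in particular when $\sigma'$ is $B$-Lipschitz, Theorem 3.8 holds conditionally for $\mathcal F$-measurable losses and penalties. Here $A^{\mathsf{eq}}$ is formed under the conditional law.*

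*Proof.* Given $\mathcal F$, the rotation is known on $\mathcal V=\mathcal S'+O^\top\mathcal S$. On $\mathcal V^\perp$, it is a uniformly random isometry onto $(O\mathcal V)^\perp$; see [RSF19, Lemma 4]. Let $J_1$ and $J_2$ be orthonormal bases of $(O\mathcal V)^\perp\subseteq\mathcal S^\perp$ and $\mathcal V^\perp\subseteq\mathcal S'^\perp$. Then
$$XF=XP_{\mathcal V}F+X_0J_1O'J_2^\top F,$$
with $O'$ Haar in dimension $d'\ge d/2$. Take $L=X_0J_1/\sqrt{d'}$, $M=J_2^\top F$, and $f_{ij}(z)=\sigma\big((XP_{\mathcal V}F)_{ij}+z\big)$. □

**Remark 2.** The labels may be any function of $XP_{\mathcal S'}$ and the noise. For smooth $\sigma$, no spectral assumption remains. Indeed, at most $\varepsilon d$ singular values of $X_0/\sqrt d$ or of $F$ exceed $B^{3/2}/\sqrt\varepsilon$, so suitable subspaces exist after enlarging $B$.

Now fix $u^1\in[-1,1]^n$ and $v^1\in[-1,1]^p$, and run $r$ steps of
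$$h^t=\frac{Av^t}{\sqrt n},\quad \tilde h^t=\frac{A^\top u^t}{\sqrt n},\quad u_i^{t+1}=\chi_{t,i}(h_i^1,\dots,h_i^t),\quad v_j^{t+1}=\tilde\chi_{t,j}(\tilde h_j^1,\dots,\tilde h_j^t).$$
The updates are $B$-Lipschitz with values in $[-1,1]$. One example is projected gradient descent on a box, for a possibly nonconvex loss with bounded Lipschitz derivative. For 1-Lipschitz functions $\phi_i,\tilde\phi_j$, define
$$\mathcal O(A)=\frac1n\sum_i\phi_i(h_i^1,\dots,h_i^r)+\frac1n\sum_j\tilde\phi_j(\tilde h_j^1,\dots,\tilde h_j^r).$$

**Corollary 3.10.** *Under (A1)–(A3) and $\|\mathbb EA\|\le B\sqrt n$, we have $\mathcal O(A)-\mathcal O(A^{\mathsf{eq}})\to0$ in probability.*

*Proof.* Regard the columns of $(U,V)$ as a candidate trajectory. Let $D$ be $n^{-1}$ times the sum of the squared violations of the initial conditions and updates. Its summands are $C$-Lipschitz losses of the form in (3.6).

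By Lemma 3.6, both matrices have norm at most $C\sqrt n$ with probability tending to one. On that event, induction on $t$ puts $(U,V)$ within Frobenius distance $C\sqrt{nD}$ of the true trajectory. The infimum of the candidate's observable plus $\kappa D$ therefore lies in $[\mathcal O-C/\kappa,\mathcal O]$. Apply Theorem 3.8 with $\kappa=n^{1/18}$. □

## 4 Right-rotationally invariant weights

### 4.1 Preliminaries

We now remove the box constraint. Split the rows into a training set $I$ and a test set $I^c$, which may be dependent. Define
$$\mathcal E_{\rm train}(A)=\min_{w\in\mathbb R^p}\Big\{\frac1n\sum_{i\in I}\ell\big((Aw)_i,y_i\big)+R(w)\Big\},\qquad \mathcal E_{\rm test}(A)=\frac1n\sum_{i\notin I}\ell_{\rm test}\big((A\hat w)_i,y_i\big),$$
where $\hat w=\hat w(A)$ is the minimizer. We assume the following.

* **(B1)** $X$ and $F$ are independent and right-rotationally invariant, with $\|X\|\le B\sqrt d$, $\min_i\|x_i\|\ge\sqrt d/B$, $\|F\|\le B$ and $\|F\|_F^2=p$. The activation is fixed and $B$-Lipschitz, with $|\sigma(0)|\le B$.
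* **(B2)** The labels are any function of $X_0$, $X\Xi$ and independent noise. Here $\Xi$ is deterministic, with at most $B$ orthonormal columns.
* **(B3)** Both losses are $B$-Lipschitz in the prediction. The training loss is convex and nonnegative, with $n^{-1}\sum_{i\in I}\ell(0,y_i)\le B$. The penalty is finite, $1/B$-strongly convex and permutation invariant, with $R\ge R(0)=0$.

The bounds on $X$ and $y$ need only hold with probability tending to one.

We apply Corollary 3.9 given $F$, with $\mathcal S=\{0\}$ and $\mathcal S'=\operatorname{span}\Xi$. Write $f_j$ for the columns of $F$. Haar concentration and a union bound give, with probability tending to one,

$$\max_i\frac{\|\Xi^\top x_i\|}{\sqrt n}+\max_j\|\Xi^\top f_j\|+\max_{j,j'}|f_j^\top f_{j'}-\delta_{jj'}|\le C\sqrt{\frac{\log n}{n}}. \tag{4.1}$$

In particular, (A3) holds.

Call the features *centered* if $\|\mathbb E[A\mid\mathcal F,F]\|=O_P(\sqrt n)$. This holds for odd $\sigma$, since the conditional means are then bounded entrywise by $B|(X\Xi\Xi^\top F)_{ij}|$, and this matrix has Frobenius norm $O(\sqrt n)$.

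### 4.2 Training and Test Errors

**Lemma 4.1 (Delocalization).** *Assume (B1)–(B3), and suppose that the derivative of $\ell(\cdot,y)$ is $B$-Lipschitz. For both $A=\sigma(XF)$ and $A^{\mathsf{eq}}$,*
$$\mathbb P\big(\|\hat w\|_\infty>\log n/\sqrt n\big)\to0 .$$

*Proof.* Let $w,w'$ be the minimizers for any two matrices $A,A'$, and put $\Delta=A-A'$. Let $\psi,\psi'$ be the vectors of loss derivatives, set to zero outside $I$. Comparison with $w=0$ gives $\|w\|\le C$, and $\|\psi\|\le B\sqrt n$.

Optimality gives $-A^\top\psi/n\in\partial R(w)$. Strong convexity of $R$, and convexity and smoothness of $\ell$, give
$$cn\|w-w'\|^2\le-\langle A^\top\psi-A'^\top\psi',w-w'\rangle,\qquad c\|\psi-\psi'\|^2\le\langle\psi-\psi',Aw-A'w'\rangle.$$
The right sides sum to $(\psi-\psi')^\top\Delta w-\psi^\top\Delta(w-w')$. Therefore

$$\|w-w'\|\le C\|\Delta\|/\sqrt n. \tag{4.2}$$

Condition on $\mathcal F$, which fixes the labels, and on $\det O'$. In either model, let $\bar w(F)$ be the conditional mean of $\hat w$ given $F$. By (4.2), the bound $\|\mathcal C\|\le C$, and concentration in $(O',W)$, each $\hat w_j-\bar w_j(F)$ is sub-Gaussian of scale $C/\sqrt n$.

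Because the equivalent preserves second moments,
$$\mathbb E\|A^{\mathsf{eq}}(F)-A^{\mathsf{eq}}(F')\|_F^2=\mathbb E\|\sigma(XF)-\sigma(XF')\|_F^2\le Cn\|F-F'\|_F^2 .$$
With (4.2), this shows that $\bar w$ is $C$-Lipschitz in $F$ in both models.

Write $F=F_0O''$, and condition on $F_0$ and $\det O''$. Each $\bar w_j(F)$ then has sub-Gaussian fluctuations of scale $C/\sqrt p$. Even permutations of the columns preserve the law of $F$, and they permute the coordinates of $\bar w$. So these coordinates have a common mean. Since $\|\bar w\|\le C$, that mean is at most $C/\sqrt p$ in absolute value. A union bound completes the proof. □

**Theorem 4.2.** *Under (B1)–(B3), with $A=\sigma(XF)$,*
$$\mathcal E_{\rm train}(A)-\mathcal E_{\rm train}(A^{\mathsf{eq}})\xrightarrow{p}0.$$
*If the features are centered, then also*
$$\mathcal E_{\rm test}(A)-\mathcal E_{\rm test}(A^{\mathsf{eq}})\xrightarrow{p}0 .$$

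*Proof.* First suppose that $\ell$ has a Lipschitz derivative. For $\theta\in[0,1]$, let $\Phi_\theta$ be the minimum of the training objective plus $\theta$ times the test objective, over $\|w\|_\infty\le\log n/\sqrt n$. Corollary 3.9 and Remark 1 give
$$\Phi_\theta(A)-\Phi_\theta(A^{\mathsf{eq}})\xrightarrow{p}0.$$
By Lemma 4.1, $\Phi_0=\mathcal E_{\rm train}$ in both models with probability tending to one. This proves the first claim.

For centered features, Lemma 3.6 shows that both matrices have norm $O_P(\sqrt n)$. The test objective is then $\kappa$-Lipschitz in $w$, with $\kappa=O_P(1)$. The training objective exceeds its minimum by at least $\|w-\hat w\|^2/(2B)$. Hence, when $\hat w$ lies in the box,
$$\mathcal E_{\rm test}-\frac{B\kappa^2\theta}2\le\frac{\Phi_\theta-\Phi_0}{\theta}\le\mathcal E_{\rm test}.$$
Let $n\to\infty$ and then $\theta\to0$.

For a general $\ell$, mollify at a fixed scale $\eta$. This preserves convexity and nonnegativity, and changes the objective uniformly by $O(\eta)$. It therefore moves $\hat w$ by $O(\sqrt\eta)$. Apply the smooth case and let $\eta\to0$. □

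### 4.3 The Linearized Model

**Proposition 4.3.** *Assume (B1) and (B2). Suppose that $\sigma$ is odd and that $\max_i|\|x_i\|^2/d-1|\to0$ in probability. Then $A^{\mathsf{eq}}$ can be coupled with the matrix $A^{\mathsf{lin}}$ of (0.2), with $N$ independent of $(X,F,y)$, so that*
$$\|A^{\mathsf{eq}}-A^{\mathsf{lin}}\|=o_P(\sqrt n).$$
*Under (B3), both conclusions of Theorem 4.2 consequently hold with $A^{\mathsf{lin}}$.*

The squared loss is not Lipschitz, so it requires additional control of the residuals.

**Theorem 4.4 (Ridge regression).** *Let $X,F,\sigma$ be as in Proposition 4.3. Let $y=X\xi+\epsilon$, with $\xi$ deterministic and $\|\xi\|\le1$. Suppose that $\epsilon$ is independent of $(X,F)$ and has independent centered entries with bounded fourth moments. Use the squared loss for training and testing, and $R(w)=\lambda\|w\|^2$ with $\lambda>0$ fixed. Then*
$$\mathcal E_{\rm train}(\sigma(XF))-\mathcal E_{\rm train}(A^{\mathsf{lin}})\xrightarrow p0,\qquad \mathcal E_{\rm test}(\sigma(XF))-\mathcal E_{\rm test}(A^{\mathsf{lin}})\xrightarrow p0.$$

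The proofs are in Appendices A.1 and A.2.

**Comparison to the isotropic Gaussian setting.** For i.i.d. Gaussian rows, $\max_{i\ne j}|K_{ij}|\to0$. By (A.1) below, $\|\Omega-\mu_*^2I\|\to0$, so (0.2) reduces to (0.1).

Take the noise to be i.i.d., and let half of the rows be test rows. Given the fit, the test residuals are i.i.d. with bounded fourth moments, since $x\mapsto\xi^\top x-\hat w^\top\sigma(F^\top x)$ is odd and $C$-Lipschitz. The same is true in model (0.1). By Chebyshev's inequality, the empirical test errors may be replaced by population test errors. Theorem 4.4 thus gives the equivalence of training and test losses sought in [Luo24, Chapter 5], for every bounded weight spectrum and every $\lambda>0$.

**Remark 3.** If $F$ is also left-rotationally invariant, as a Haar orthogonal matrix is, the rotation can be moved from $F$ to $X$. Theorem 4.2 then applies to any fixed dataset and fixed labels obeying the stated bounds.

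### 4.4 What Remains

We have identified the equivalent model but have not reduced its risk to scalar equations for general $K$. The unconstrained results require strong convexity and a bounded spectrum, so they do not cover the ridgeless limit or unconstrained training on spiked designs. We do not claim that the rates in Theorem 3.8 are optimal.

## A Proofs

For a correlation matrix $K$, the Schur product theorem gives $\|K^{\circ k}\|\le\|K\|$ for all $k\ge1$. For two correlation matrices and $k\ge3$, bounding absolute row sums gives

$$\|K^{\circ k}-K'^{\circ k}\|\le k\,\big(\|K\|^2+\|K'\|^2\big)\max_{i,j}|K_{ij}-K'_{ij}|. \tag{A.1}$$

### A.1 Proof: The linearized model

Condition on $(\mathcal F,F)$, on the event (4.1). Write
$$XF=Y+s\circ\hat Z,\qquad Y=X\Xi\Xi^\top F,$$
where $\hat Z$ satisfies (A1) with Gram matrices $\hat K,\hat G$ of unit diagonal. We have $\|Y\|_F\le C\sqrt n$. Uniformly over entries, $Y_{ij}\to0$, $s_{ij}\to1$, $\hat K-K\to0$ and $\hat G-I\to0$.

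Put $\sigma_\perp(z)=\sigma(z)-\mu_1z$. The term $\mu_1XF$ is affine in the remaining rotation, so it is unchanged in the equivalent. Decompose the rest as

$$\sigma_\perp(Y+s\circ\hat Z)=\sigma_\perp(\hat Z)+m+h(\hat Z),\qquad m_{ij}=\mathbb E\sigma_\perp(Y_{ij}+s_{ij}\hat Z_{ij}). \tag{A.2}$$

The function $t\mapsto\mathbb E\sigma_\perp(t+s_{ij}\hat Z_{ij})$ vanishes at zero by oddness. Its derivative tends to zero uniformly for $|t|\le\max|Y_{ij}|$. This is because the argument converges to $\mathsf N(0,1)$ in total variation, while $\sigma_\perp'$ is bounded and has Gaussian mean zero. Hence $\|m\|_F=o(\sqrt n)$.

The functions $h_{ij}$ are centered and $C$-Lipschitz, with $|h_{ij}(z)|\le o(1)(1+|z|)$. By Lemma 3.6, both $h(\hat Z)$ and its equivalent have norm $o_P(\sqrt n)$. The linear coefficient of $\sigma_\perp(\hat Z)$ tends to zero, so its linear part also has norm $o(\sqrt n)$. It remains to show that

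$$\|\mathsf{Cov}(\sigma_\perp(\hat Z))-\Omega\otimes I\|\to0. \tag{A.3}$$

Let $q$ be the Hermite truncation of $\sigma_\perp$ at degree $k_0$. The spherical densities are bounded by a constant times the density of the standard Gaussian measure $\gamma$. The Poincaré inequality therefore gives
$$\|\mathsf{Cov}((\sigma_\perp-q)(\hat Z))\|\le C\|\sigma_\perp'-q'\|_{L^2(\gamma)}^2 .$$
This tends to zero as $k_0\to\infty$, uniformly in $n$. So does the norm of the tail of the series for $\Omega$.

For fixed $k_0$, apply Lemma 3.3 to $q(\hat Z)$. Only odd $k\le k_0$ occur. The coefficients converge to $\mu_k$ for $k\ge3$, and to zero for $k=1$. For odd $k$, the polynomial $P_k(t)-t^k$ has no constant term and its coefficients tend to zero. Hence $\|P_k(\hat K)-\hat K^{\circ k}\|\to0$, and likewise for $\hat G$. Now (A.1) replaces $\hat K$ by $K$ and $\hat G$ by $I$. Letting $k_0\to\infty$ proves (A.3).

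Generate both Gaussian matrices from one standard Gaussian $N$, using the square roots of their covariances. The inequality $\|\mathcal C^{1/2}-\mathcal C'^{1/2}\|\le\|\mathcal C-\mathcal C'\|^{1/2}$ and (3.1) show that their difference is $o_P(\sqrt n)$.

Such a perturbation changes the objective by $o_P(1)$ uniformly on $\|w\|\le C$. By strong convexity it changes the minimizer, and hence the test error, by $o_P(1)$. □

### A.2 Proof: Ridge regression

Let $A$ be either $\sigma(XF)$ or $A^{\mathsf{lin}}$. With probability tending to one, $\|A\|,\|y\|\le C\sqrt n$. Let $\mathsf r(A,y)=y-A\hat w$ be the vector of all $n$ residuals. We first show that

$$\delta_\kappa:=n^{-1/2}\big\|(|\mathsf r|-\kappa)_+\big\|\le O_P(1/\kappa)+o_P(1). \tag{A.4}$$

Since $(|x|-\kappa)_+^2\le x^4/\kappa^2$, it suffices to write $\mathsf r$ as a vector of norm $o_P(\sqrt n)$ plus a vector whose empirical fourth moment is $O_P(1)$.

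*The noise.* The residual is linear in $y$, through a matrix of bounded norm. So the coordinates of $\mathsf r(A,\epsilon)$ have bounded conditional fourth moments.

*The signal.* The ridge formula shows that $\mathsf r$ is jointly odd and $C$-Lipschitz on $\{\|A\|,\|y\|\le C\sqrt n\}$. Extend it by Euclidean projection onto this set. Given $X_0$, $F$ and $\det O$, each coordinate of $\mathsf r_0=\mathsf r(A,X\xi)$ then has sub-Gaussian fluctuations of scale $C$, as a function of $(O,N)$. It remains to deal with the means.

If $d$ is even, the map $(O,N)\mapsto(-O,-N)$ preserves the conditional law and negates $\mathsf r_0$. The means therefore vanish.

If $d$ is odd, draw an independent uniform unit vector $v\perp\xi$, and use instead
$$(O,N)\mapsto\big(-O(I-2vv^\top),-N\big).$$
This preserves the conditional law. It sends $\mathsf r_0$ to $-\mathsf r_0'$, where $\mathsf r_0'=\mathsf r(A',X\xi)$ and $A'$ is built from $(I-2vv^\top)F$. Thus the coordinates of $\mathsf r_0+\mathsf r_0'$ are centered and have bounded fourth moments. It suffices to show that $\|\mathsf r_0'-\mathsf r_0\|=o_P(\sqrt n)$.

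In operator norm,
$$\Delta:=A'-A=-2\mu_1Xvv^\top F+o_P(\sqrt n).$$
For the linearized model this is exact. For the nonlinear model it follows from (A.2) with $\Xi=v$, since the reflection only changes $Y$ to $-Y$.

Let $\hat w_0$ be the fit for $(A,X\xi)$. Independence of $v$ gives
$$v^\top F\hat w_0=O_P(n^{-1/2}),\qquad v^\top X_I^\top\mathsf r_{0,I}=O_P(\sqrt n).$$
Hence $\|\Delta\hat w_0\|=o_P(\sqrt n)$ and $\|\Delta_I^\top\mathsf r_{0,I}\|=o_P(n)$. The gradient of the $A'$ objective at $\hat w_0$ is
$$\tfrac2n\big(A_I'^\top\Delta_I\hat w_0-\Delta_I^\top\mathsf r_{0,I}\big),$$
which has norm $o_P(1)$. By strong convexity the two fits differ by $o_P(1)$, and so $\|\mathsf r_0'-\mathsf r_0\|=o_P(\sqrt n)$. This proves (A.4).

*Truncating the loss.* Replace $x^2$ by the Huber loss $x^2-(|x|-\kappa)_+^2$. At the ridge solution, this changes each objective by at most $\delta_\kappa^2$, and the new training gradient has norm at most $C\delta_\kappa$. The minimizer therefore moves by at most $C\delta_\kappa$. The Huber derivative is bounded by $2|x|$ and $\|\mathsf r\|\le C\sqrt n$, so both errors change by at most $C\delta_\kappa$, with $C$ independent of $\kappa$.

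For fixed $\kappa$, Proposition 4.3 applies to the Huber problem. Let $n\to\infty$ and then $\kappa\to\infty$. □

### A.3 Proof: Failure of the i.i.d. equivalent

Apply Theorem 4.4 with $\xi=0$ and no test rows. The training errors are at most $\|y\|^2/n$, so the equivalence also holds in expectation.

For $X$, we have $K-\Sigma\to0$ uniformly over entries. By (A.1), we may take $\Omega=\sum_{k\ge3}\mu_k^2\Sigma^{\circ k}$.

For $X'$, Haar concentration gives $K-I\to0$ uniformly over entries, so we may take $\Omega=\mu_*^2I$. The singular values of $\mu_1HXF+\mu_*N$ have the same law as those of $\mu_1XF+\mu_*N$.

It is therefore enough to compare $A_\Omega=Y+\Omega^{1/2}N$, with $Y=\mu_1XF$, for these two choices of $\Omega$. The expected training error is
$$\lambda\int(x+\lambda)^{-1}\,d\nu_\Omega(x),$$
where $\nu_\Omega$ is the expected spectral distribution of $A_\Omega A_\Omega^\top/n$. Wick's formula gives
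$$\mathbb E_N\mathsf{Tr}\big[(A_\Omega A_\Omega^\top)^2\big]=\mathsf{Tr}\big[(YY^\top)^2\big]+2\|Y\|_F^2\mathsf{Tr}\,\Omega+p(\mathsf{Tr}\,\Omega)^2+2(p+1)\mathsf{Tr}(YY^\top\Omega)+p(p+1)\mathsf{Tr}(\Omega^2).$$
The two choices of $\Omega$ have the same diagonal, and $\mathbb EYY^\top=\mu_1^2p\Sigma$. The second moments of the two spectral distributions thus differ by
$$\frac{p(p+1)}{n^3}\sum_{i\ne j}\big(2\mu_1^2\Sigma_{ij}\Omega_{ij}+\Omega_{ij}^2\big),\qquad \Omega=\sum_{k\ge3}\mu_k^2\Sigma^{\circ k}.$$
Only odd $k$ occur, so every summand is nonnegative. The terms with $|i-j|=1$ keep the difference bounded away from zero.

Both sequences of distributions have bounded fourth moments. Along a subsequence they therefore converge to limits with different second moments. The Stieltjes transforms of these limits are distinct analytic functions of $\lambda>0$, so they agree only on a discrete set. □

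## References

[BS22] Á. Backhausz and B. Szegedy. "Action convergence of operators and graphs". *Canad. J. Math.* 74 (2022).

[CM08] S. Chatterjee and E. Meckes. "Multivariate normal approximation using exchangeable pairs". *ALEA* 4 (2008).

[DFS16] A. Daniely, R. Frostig and Y. Singer. "Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity". *NeurIPS* (2016).

[DL20] O. Dhifallah and Y. M. Lu. *A Precise Performance Analysis of Learning with Random Features*. arXiv:2008.11904.

[Dyn26] *Universality and Equivalence Classes in Machine Learning Dynamics*. arXiv:2612.38108.

[Ger+20] F. Gerace, B. Loureiro, F. Krzakala, M. Mézard and L. Zdeborová. *Generalisation error in learning with random features and the hidden manifold model*. arXiv:2002.09339.

[HL20] H. Hu and Y. M. Lu. "Universality laws for high-dimensional learning with random features". *IEEE Trans. Inform. Theory* 69 (2023).

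[LLC18] C. Louart, Z. Liao and R. Couillet. "A random matrix approach to neural networks". *Ann. Appl. Probab.* 28 (2018).

[LNP15] M. Ledoux, I. Nourdin and G. Peccati. "Stein's method, logarithmic Sobolev and transport inequalities". *Geom. Funct. Anal.* 25 (2015).

[Luo24] K. Luo. *High Dimensional Linear Interpolation for Structured Data*. Undergraduate thesis, Harvard University, 2024.

[Mar21] J. Martens. *On the validity of kernel approximations for orthogonally-initialized neural networks*. arXiv:2104.05878.

[Mec19] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[MHA25] M. E. Mallory, K. H. Huang and M. Austern. *Universality of High-Dimensional Logistic Regression and a Novel CGMT under Dependence with Applications to Data Augmentation*. arXiv:2502.15752.

[MM19] S. Mei and A. Montanari. "The generalization error of random features regression: precise asymptotics and the double descent curve". *Comm. Pure Appl. Math.* 75 (2022).

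[MS22] A. Montanari and B. Saeed. "Universality of empirical risk minimization". *COLT* (2022).

[NPV14] I. Nourdin, G. Peccati and F. Viens. "Comparison inequalities on Wiener space". *Stochastic Process. Appl.* 124 (2014).

[RSF19] S. Rangan, P. Schniter and A. K. Fletcher. "Vector approximate message passing". *IEEE Trans. Inform. Theory* 65 (2019).

[SW24] R. Speicher and A. Wendel. *Entrywise application of non-linear functions on orthogonally invariant matrices*. arXiv:2412.06943.

[Wen+25] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. *When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling*. arXiv:2512.03325.

[Yaa+26] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. *Characterization of Gaussian Universality Breakdown in High-Dimensional Empirical Risk Minimization*. arXiv:2604.03146.
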